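# Curriculum Teachers as Comparators: A Short Proof of the Speedup for Trajectory-Constrained Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is rewarded only within a tight cost budget may wait exponentially long for its first reward. Tzannetos, Kamalaruban, and Singla proposed a teacher that adapts the budget to the agent's performance. Their main theorem states that, on a binary tree of depth $H$, this teacher lowers the number of rollouts from order $2^H$ to $\mathcal{O}(H^3)$. We give a short proof with the same teacher, thresholds, discount range, and rollout counts. The theorem leaves the learner's update unspecified, and we supply an explicit one. The idea is that, when a policy randomizes between only two paths, the teacher's reward reveals which path is cheaper. Each level of the tree is then settled exactly by one exploratory rollout, so the proof needs no concentration inequality and no tracking of accumulated error.

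## 1 Introduction

Strict deployment constraints make rewards sparse in reinforcement learning (RL). Consider an agent that makes $H$ binary decisions, where only one of the $2^H$ resulting paths fits the budget. A uniformly random policy needs $2^H$ rollouts on average to be rewarded once. Tzannetos, Kamalaruban, and Singla [1] address this with a teacher that relaxes the budget just enough to keep the agent's value above a threshold. Their Theorem 1 asserts that polynomially many rollouts then suffice.

Their argument identifies the teacher's budget at every step, applies Hoeffding's inequality to the updated action probabilities, and compensates for the error inherited from earlier levels. Yet the environment is deterministic, and only one bit has to be learned per level. This raises a question: *Can the speedup be proved without computing the budgets or estimating any probability?*

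We show that it can. Our contributions are:

1. We observe that the teacher acts as an exact comparator for a policy that usually follows one path and occasionally tries a second.
2. We deduce Theorem 1 of [1] from this observation and a union bound. For $\epsilon<1/2$, the resulting policy is exactly optimal.
3. The same argument settles two points that the proof in [1] passes over. That proof allows failure probability $\delta$ at each step, whereas the theorem promises $\delta$ overall. It also computes the budgets as if a successful rollout had return $1$, whereas the model gives $\gamma^H$.

### 1.1 Related Work

**Provable Benefits of Curricula.** The closest work is [1], and we know of no other proof of its theorem. The model, the statement, and the waiting-time argument for the baseline are taken from there. Bu et al. [2] prove exponential gains on reasoning trees for curricula that increase depth or remove hints. Rajaraman et al. [3] study the benefits of autocurricula for reasoning. These results concern other teachers, and we do not use them.

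**Black-Box Optimization.** The leaf costs are ordered lexicographically, like the values of the BinaryValue benchmark. Optimizing that function by flipping one bit at a time and keeping improvements is standard [4, Section 3.3], and our learner borrows this procedure. The baseline corresponds to the needle problem [5], [4, Section 3.1]. In that literature, function values or comparisons are given to the algorithm. Here, in contrast, we obtain the comparisons from the teacher's choice of budget.

**Quantile Thresholds and Exploration.** The teacher's budget is essentially a quantile of the cost under the current policy, as in the cross-entropy method [6]. Our policies use ordinary $\epsilon$-greedy exploration [7], confined to one level at a time.

## 2 Formal Setup

We use the single-task model of [1] and omit the task index.

**Binary-tree environment.** The agent starts at the root of a binary tree of depth $H$ and moves left ($\mathsf L$) or right ($\mathsf R$) until it reaches a leaf. A trajectory is thus a word $w\in\{\mathsf L,\mathsf R\}^H$, which we call a path. Its total cost $c(w)\in[0,\frac1{1-\gamma}]$ increases strictly from the leftmost leaf to the rightmost, that is, in lexicographic order with $\mathsf L<\mathsf R$. The target budget $\alpha^*\in[0,1]$ admits only the leftmost path:
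$$c(\mathsf L^H)\le\alpha^*<c(w)\qquad\text{for all }w\ne\mathsf L^H.$$
Here $\gamma\le1$ is the discount factor, and $\frac1{1-\gamma}=\infty$ if $\gamma=1$.

**RL agent and performance evaluation.** Under budget $\alpha$, a path $w$ has return $\gamma^H\,\mathbf 1[c(w)\le\alpha]$. We call it *rewarded* if this return is positive. The value of a policy $\pi$ is
$$V^\pi(\alpha)=\gamma^H\cdot\mathbb P_{w\sim\pi}[c(w)\le\alpha].$$
A policy is *$\epsilon$-suboptimal* if it chooses $\mathsf L$ with probability at least $1-\epsilon$ at each of the $H$ decision nodes on the leftmost path.

**Training process of the RL agent.** The initial policy $\pi_1$ is uniform. At step $t$, the teacher picks a budget $\alpha_t$. The learner then draws independent rollouts from $\pi_t$ and computes $\pi_{t+1}$.

In [1], the update is an unspecified function of the current policy, the task, the shaped reward function, and the rollouts. The theorem cannot hold for every such function, since a learner might never change its policy. A proof must therefore provide an update, and we use a single one for both teachers.

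## 3 Our Proof Strategy

Section 3.1 defines the learner. Section 3.2 states the theorem and outlines the proof.

### 3.1 Learning Strategy

If $\epsilon\ge1/2$, the uniform policy is already $\epsilon$-suboptimal and the learner keeps it. Suppose that $\epsilon<1/2$. The learner then holds one path and tests its letters in order.

**Formalization of the learner.** Let $w\oplus k$ denote $w$ with its $k$-th letter switched. For $1\le k\le H$, let $\pi^{w,k}$ be the policy that plays the letters of $w$, except that it switches the $k$-th letter with probability $\epsilon$. Its rollout is $w$ with probability $1-\epsilon$ and $w\oplus k$ with probability $\epsilon$. Let $\pi^{w,H+1}$ be the policy that always plays $w$.

> **Algorithm 1. Student Component: Computing $\pi_{t+1}$**
>
> 1. If $\pi_t$ is uniform and some rollout was rewarded, let $w$ be the cheapest rewarded rollout and return $\pi^{w,2}$.
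> 2. If $\pi_t=\pi^{w,k}$ with $k\le H$, return $\pi^{w\oplus k,\,k+1}$ if $w\oplus k$ was drawn and rewarded, and $\pi^{w,k+1}$ otherwise.
> 3. In all other cases, return $\pi_t$.

**Information used by the learner.** The update treats the two actions symmetrically, so it has no built-in preference for $\mathsf L$. It uses only rewards, except for a single tie-break by cost among rewarded rollouts in Line 1. Appendix C shows that this tie-break is unnecessary when successful rollouts have return $1$, and that the discounted statement requires some use of costs.

### 3.2 Theoretical Analysis

The theorem compares two teachers.

1. **Target strategy:** $\alpha_t=\alpha^*$ at every step.
2. **Curriculum strategy:** with $\beta_t=\frac12(1-\epsilon)^{t-1}$,
$$\alpha_t=\operatorname*{arg\,min}_{\alpha\in[0,\frac1{1-\gamma}]}(\alpha-\alpha^*)^2\quad\text{subject to}\quad V^{\pi_t}(\alpha)\ge\beta_t.\tag{1}$$

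**Theorem 1** (Theorem 1 of [1], with the learner made explicit). *Let $H\ge1$, $\epsilon,\delta\in(0,1)$, and $\gamma\ge0.5^{1/H}$. The learner of Section 3.1 satisfies the following.*

*(a) Under the curriculum strategy, suppose that it draws at least*
$$K_t=\frac{\ln(2/\delta)}{2\epsilon^2(1-\epsilon)^{t-1}}$$
*rollouts at each step $t=1,\dots,H$. Then, with probability at least $1-\delta$, the policy $\pi_{H+1}$ is $\epsilon$-suboptimal, and is optimal if $\epsilon<1/2$. For $\epsilon=\frac2{H+1}$ and fixed $\delta$, the total $\sum_{t=1}^H\lceil K_t\rceil$ is $\mathcal O(H^3)$.*

*(b) Under the target strategy with any fixed number of rollouts per step, it needs $\mathcal O(2^H)$ rollouts in expectation to obtain an $\epsilon$-suboptimal policy. If $\epsilon<1/2$, this expectation is at least $2^H$.*

*Proof sketch.* The baseline waits for an event of probability $2^{-H}$. Under the curriculum, step 1 finds a path that starts with $\mathsf L$. At each later step $t$, the path $w$ has enough probability to meet the threshold by itself. The teacher therefore rewards $w\oplus t$ exactly when it is cheaper than $w$, and drawing $w\oplus t$ once makes the $t$-th letter correct. Step $t$ fails with probability at most $(1-\epsilon)^{K_t}\le(\delta/2)^t$, and these bounds sum to at most $\delta$. The full proof is in Appendix B. ∎

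## 4 Concluding Discussions

We proved the speedup of [1] by using the teacher to compare two paths at a time. Three comments on scope are in order. First, the result concerns the learner of Section 3.1. Neither this proof nor that of [1] analyzes the REINFORCE updates used in the experiments of [1]. Second, as in the original theorem, the teacher uses exact values and the costs are lexicographically ordered. Finally, the counts $K_t$ are larger than necessary. The same union bound works with $\lceil\epsilon^{-1}\ln(H/\delta)\rceil$ rollouts per step, which gives $\mathcal O(H^2\log(H/\delta))$ in total for $\epsilon=\frac2{H+1}$.

## A Table of Contents

- Appendix B proves Theorem 1.
- Appendix C discusses what the learner observes. It is not used in the proof.

## B Proof of Theorem 1

*Proof.* If $\epsilon\ge1/2$, the initial policy already qualifies. Assume $\epsilon<1/2$.

**Analysis of the target strategy.** Only $\mathsf L^H$ is rewarded. Until it is drawn, the policy stays uniform and is not $\epsilon$-suboptimal. The waiting time is geometric with mean $2^H$. At the end of that step, the learner adopts $w=\mathsf L^H$ and never replaces it, so all later policies are $\epsilon$-suboptimal. With $K$ rollouts per step, the expected total lies between $2^H$ and $2^H+K$. This proves (b).

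**Analysis of the curriculum strategy.** The function $V^{\pi_t}$ is nondecreasing and right-continuous, and it reaches $\gamma^H\ge\frac12\ge\beta_t$. Hence (1) selects the smallest $\alpha\ge\alpha^*$ with $V^{\pi_t}(\alpha)\ge\beta_t$.

Say that step $t$ *succeeds* if $\pi_{t+1}=\pi^{w,t+1}$ for a path $w$ whose first $t$ letters are $\mathsf L$.

*Step $1$.* Since $V^{\pi_1}(\alpha_1)\ge\frac12$, at least the cheaper half of the paths are rewarded. These are the paths starting with $\mathsf L$, and the step succeeds if any of them is drawn. It therefore fails with probability at most $2^{-K_1}\le(1-\epsilon)^{K_1}$.

*Step $t\ge2$.* Suppose step $t-1$ succeeded, so that $\pi_t=\pi^{w,t}$. Put $w'=w\oplus t$. We claim that
$$w'\text{ is rewarded}\iff c(w')<c(w).\tag{2}$$

- Suppose $c(w')<c(w)$. Since $\beta_t>0$, at least one of $w,w'$ is rewarded. Hence the cheaper one, $w'$, is rewarded.
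- Suppose $c(w')>c(w)$. The budget $\max\{\alpha^*,c(w)\}$ has value at least $\gamma^H(1-\epsilon)\ge\frac12(1-\epsilon)\ge\beta_t$. Since $w'\ne\mathsf L^H$, it follows that $\alpha_t\le\max\{\alpha^*,c(w)\}<c(w')$.

By (2), if $w'$ is drawn at least once, the learner keeps the cheaper of $w$ and $w'$. Both begin with $\mathsf L^{t-1}$, and the cheaper one has $\mathsf L$ in position $t$. Thus step $t$ fails with conditional probability at most $(1-\epsilon)^{K_t}$.

*Union bound.* Keeping only the term linear in $\epsilon$ from the binomial expansions in $(1-\epsilon)$ and $\epsilon$ gives
$$2t\epsilon(1-\epsilon)^{t-1}\le\big((1-\epsilon)+\epsilon\big)^t-\big((1-\epsilon)-\epsilon\big)^t\le1,$$
which says that $\epsilon K_t\ge t\ln(2/\delta)$. Summing over the first step to fail, the probability of any failure is at most
$$\sum_{t=1}^H(1-\epsilon)^{K_t}\le\sum_{t=1}^He^{-\epsilon K_t}\le\sum_{t\ge1}\Big(\frac\delta2\Big)^t\le\delta.$$
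If no step fails, then $\pi_{H+1}$ always plays $\mathsf L^H$ and is optimal.

*Rollout count.* For $\epsilon=\frac2{H+1}$ and $t\le H$, we have $(1-\epsilon)^{-(t-1)}\le(1+\frac2{H-1})^{H-1}\le e^2$. Therefore
$$\sum_{t=1}^H\lceil K_t\rceil\le H+\frac{e^2}{8}H(H+1)^2\ln\frac2\delta=\mathcal O(H^3).$$
This proves (a). ∎

## C Additional Remarks on the Learner's Observations

Throughout this appendix, $\epsilon<1/2$.

**Unit returns need no costs.** Suppose a successful rollout has return $1$, as in the calculations of [1]. Then step 1 rewards exactly the paths starting with $\mathsf L$. Line 1 of Algorithm 1 may take any rewarded rollout, and the proof is unchanged.

**The discounted statement needs costs.** Take $H=1$ and $\frac12\le\gamma<1$. A single leaf has value $\gamma/2<\beta_1$, so the teacher rewards both leaves. The actions and rewards then have the same distribution whichever action is cheaper. A learner that sees nothing else succeeds with probability at most $1/2$ in one of the two cases. For $\delta<1/2$, the theorem over its full parameter range thus requires cost information, unless the answer is built into the learner.

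**One extra step removes this need.** For any $\gamma\ge0.5^{1/H}$, draw no rollouts at step 1 and choose $w$ arbitrarily. For $t=1,\dots,H$, use step $t+1$ to draw $\lceil K_t\rceil$ rollouts from $\pi^{w,t}$ and apply Line 2. Since $0<\beta_{t+1}\le\frac12(1-\epsilon)$, both (2) and the union bound still hold. This learner sees only rewards, and it finds the optimal policy with the same number of rollouts and the same confidence.

**The baseline is slow for other learners too.** Hide the action names by swapping them at each level with an independent fair coin. The optimal word is then uniformly distributed. Under the target strategy, consider any learner to which an unrewarded rollout reveals only its zero return. Its rollouts are blind guesses until the first reward. Following the more likely action of its output policy at each node gives one further guess, which is correct if that policy is $\epsilon$-suboptimal. After $n$ rollouts, it therefore succeeds with probability at most $(n+1)2^{-H}$. This is the standard needle argument [5].
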